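# Feedback-Nash equilibria far from formation in large differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs exact feedback-Nash equilibria of the formation tracking game with relative control costs, in a regime where small neighborhood errors add up to large position errors. The agents are heterogeneous, with constant input matrices, quadratic costs, and known drift dynamics that are matched, analytic, and Lipschitz on a complex strip. On any digraph with a spanning tree, the coupled Hamilton-Jacobi equations are shown to have a classical stabilizing solution on every box of neighborhood errors that satisfies two inequalities for the Green's function. The constants in these inequalities do not depend on the graph. On sufficiently long forward-biased bidirectional strings, the box reaches position errors of any prescribed size. On symmetric strings and grids, it reaches a fixed size independent of the number of agents. An exchange of planned trajectories between immediate neighbors reproduces the equilibrium inputs on these networks, up to an error inversely proportional to their depth.

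## I. Introduction

Differential graphical games model networks in which each agent minimizes its own tracking error and control effort [2]. Their feedback-Nash equilibria are characterized by coupled Hamilton-Jacobi (HJ) equations. For heterogeneous nonlinear agents, Kamalapurkar, Klotz, Walters, and Dixon [1] obtain a game with finite costs by penalizing each input relative to the inputs needed to follow the neighbors. They approximate the equilibrium by reinforcement learning, under the hypothesis that it exists and has continuously differentiable value functions. Their policies require communication with every extended neighbor, and they ask for a decentralized method.

The objective of this paper is to address existence and decentralization for large formations. In a string of $N$ agents, spacing errors of order $1/N$ displace the last agent by a distance of order one. Hence, an expansion about the desired formation does not describe the game. Furthermore, the influence of distant agents need not decay, so the graph cannot be truncated.

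Existence is difficult because first-order HJ systems for nonzero-sum games are generically ill-posed [3]. Analytic methods, such as the Cauchy-Kovalevskaya argument in [4] and the power series for optimal regulators in [5], are local in time or in the state. For linear agents, distributed equilibria are obtained in [6] by modifying the costs.

For stochastic games with many players, the closest result is [7], where feedback and open-loop equilibria are shown to be close. That result uses noise, monotonicity, and weak interaction, which on regular graphs requires degrees much larger than $\sqrt N$. On sparse graphs, linear-quadratic games are treated in [8], [9], and open-loop games with decaying influence in [10], [11]. Approximate equilibria on lattices with a large population at every node are developed in [12].

The primary contribution of this paper is Theorem 2, which provides an exact feedback-Nash equilibrium on graphs with cycles, without noise, monotonicity, or weak nonlinearity. For the agents in Assumption 1, it requires small neighborhood errors, but it does not require small position errors. The same theorem bounds the distance between the equilibrium and the output of a one-hop planning iteration. For identical scalar agents on trees and forward-biased strings, Theorem 3 identifies the large-network limit explicitly.

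The key observation is that the relative control cost turns the drift of the error system into a graph Laplacian of a nonlinear function. In a norm built from the Green's function, the coupling between the agents is then small even far from the formation. The idea of treating the differentiated HJ equations as a perturbation of the Pontryagin system is due to [7], and the exchange of plans is familiar from distributed predictive control [13]. The weighted estimate in Lemma 1 adapts a device from backward stochastic equations [14], and condition (2) is a discrete relative of a solvability criterion in [15].

## II. Notation

The Euclidean norm on $\mathbb C^n$ and the induced matrix norm are denoted by $|\cdot|$, and $a\cdot b\triangleq a^Tb$. The state derivative of $f$ in the direction $v$ is $Df[v]$. For vectors indexed by the agents, products, quotients, and $|\cdot|$ are taken block by block, and $N\times N$ matrices act on the blocks. Dropping the index from matrices $P_i$ gives the block diagonal matrix $P$.

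The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the data $(A_*,B_*,M,\sigma)$ of Assumption 1. In particular, $C$ is independent of the graph, of the leader trajectory, and of the quantities $\omega$ and $K$ introduced next.

## III. Graph Theory Preliminaries

The agents are indexed by $\mathcal N=\{1,\dots,N\}$ and the leader by $0$. Agent $i$ receives information from node $j$ if $a_{ij}>0$, in which case the pair is called an edge. Sums over $j$ include the leader, $a_{ii}=0$, and $\sum_j a_{ij}=1$. The graph has a spanning tree rooted at the leader. The set $\mathcal S_i$ consists of $i$ and its extended neighbors, i.e., the agents from which a directed path leads to $i$.

Consider the random walk that moves from $i$ to $j$ with probability $a_{ij}$ and stops at the leader. With $\mathcal A\triangleq[a_{ij}]_{i,j\in\mathcal N}$, its Green's function is $G\triangleq\sum_{k\ge0}\mathcal A^k$, extended by $G_{0k}=0$. Thus, $G_{ik}$ is the mean number of visits to $k$ starting from $i$. For a function $\zeta$ on the nodes, let
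$$(\mathcal L\zeta)_i\triangleq\sum_j a_{ij}(\zeta_i-\zeta_j),\qquad \Gamma_i(\zeta)\triangleq\sum_j a_{ij}|\zeta_i-\zeta_j|^2 .$$
Then $\mathcal LGv=v$ and $G\mathcal L\zeta=\zeta-\zeta_0$.

The initial neighborhood errors range over a box $\mathcal B_\omega\triangleq\{e:|e_i|\le\omega_i\ \forall i\}$, where $\omega\in\mathbb R_{>0}^N$. Define
$$d_{ij}\triangleq\sum_k|G_{ik}-G_{jk}|\,\omega_k,\quad \ell\triangleq\max_i(G\omega)_i,\quad \delta\triangleq\max\Big\{\max_iG_{ii}\omega_i,\ \max_{a_{ij}>0}d_{ij}\Big\}.\tag{1}$$
Here $\ell$ is the largest position error in the box. The number $\delta$ bounds the disagreement across one edge and the displacement caused by one agent. For a constant $K\ge1$, the following conditions are assumed through Section VII:
$$\sum_j a_{ij}d_{ij}^2\le\frac{\omega_i}{2K}\quad\forall i\in\mathcal N,\tag{2}$$
$$\delta\,\mathrm e^{K\ell}\le K^{-3}.\tag{3}$$
On any graph, they hold for small multiples of any positive vector. Section VIII shows that they also allow large $\ell$.

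Let $\varepsilon\triangleq1/K$, $\psi_i\triangleq\mathrm e^{K(G\omega)_i}$, $\Psi\triangleq\mathrm e^{K\ell}$, and $\gamma_i\triangleq G_{ii}/\psi_i$. The space $X\triangleq(\mathbb C^n)^N$ is equipped with the norm
$$\|v\|\triangleq\max_i\frac{(G|v|)_i}{\psi_i},\tag{4}$$
which is also used for scalar blocks. The norm is monotone in $|v|$, and $\|\sqrt{ab}\|^2\le\|a\|\|b\|$ for nonnegative vectors $a,b$.

**Lemma 1.** *For $v\in X$, let $\zeta=Gv$ and $m_i(v)\triangleq\omega_i|\zeta_i|+\sum_ja_{ij}d_{ij}|\zeta_i-\zeta_j|$. If $\|v\|\le1$, the following hold.*

*(a) $\|\omega\psi\|\le2\varepsilon$, and $\psi_j\le3\psi_i$ on every edge.*

*(b) A vector whose only nonzero block is $z$, at position $i$, has norm $\gamma_i|z|$. Furthermore, $\gamma_i|v_i|\le1$, $|\zeta_i|\le\psi_i$, and $\gamma_i\sum_ja_{ij}|\zeta_i-\zeta_j|\le2$.*

*(c) $\|\Gamma(\zeta)/\psi\|\le20$.*

*(d) $\|m(v)\|\le7\varepsilon$ and $\gamma_im_i(v)\le3\delta$.*

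*Proof:* (a) On an edge, $|\log(\psi_j/\psi_i)|\le Kd_{ij}\le1$. Hence, $\psi_j\le3\psi_i$ and $|\psi_j-\psi_i|\le2Kd_{ij}\psi_i$. The inequality $\mathrm e^s\le1+s+s^2$ for $|s|\le1$ and (2) give
$$(\mathcal L\psi)_i\ge\psi_i\Big(K\omega_i-K^2\sum_ja_{ij}d_{ij}^2\Big)\ge\tfrac12K\omega_i\psi_i .$$
Applying $G$ proves (a).

(b) Let $\theta_j$ be the probability that the walk from $j$ hits $i$. Then $G_{ji}=\theta_jG_{ii}$, and $\psi_j\ge\theta_j\psi_i$ because $\psi$ is positive and superharmonic. Thus, $\max_jG_{ji}/\psi_j=\gamma_i$, which proves the first claim. The next two follow from (4).

Write $G_{jk}=G'_{jk}+\theta_jG_{ik}$, where $G'_{jk}$ counts visits strictly before hitting $i$. Since $\sum_ja_{ij}(1-\theta_j)=1/G_{ii}$ and $\sum_ja_{ij}G_{jk}\le G_{ik}$, it follows that $\sum_ja_{ij}G'_{jk}\le G_{ik}/G_{ii}$. Therefore,
$$\sum_ja_{ij}|G_{ik}-G_{jk}|\le2G_{ik}/G_{ii}.$$
Multiplying by $|v_k|$ and summing over $k$ proves the last claim.

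(c) Let $r=\zeta/\psi$, so that $|r_i|\le1$. Expanding the square gives
$$\sum_ja_{ij}\psi_j|r_j-r_i|^2=-\big(\mathcal L(\psi|r|^2)\big)_i+2\operatorname{Re}(\bar r_i\cdot v_i)-|r_i|^2(\mathcal L\psi)_i .$$
After $G$ is applied, the first and last terms on the right are nonpositive. Hence, the left side has norm at most $2$. The identity $\zeta_j-\zeta_i=\psi_j(r_j-r_i)+r_i(\psi_j-\psi_i)$ and (2) yield
$$\Gamma_i(\zeta)/\psi_i\le6\sum_ja_{ij}\psi_j|r_j-r_i|^2+4K\omega_i\psi_i,$$
and (c) follows from (a).

(d) By (2), $m_i(v)\le\omega_i\psi_i+(\varepsilon/2)^{1/2}(\omega_i\psi_i)^{1/2}(\Gamma_i(\zeta)/\psi_i)^{1/2}$, so (a) and (c) give the first bound. The second follows from (1) and (b). ∎

## IV. Problem Formulation

The leader and the agents evolve in $\mathbb R^n$ according to
$$\dot x_0=f_0(x_0),\qquad\dot x_i=f_i(x_i)+g_iu_i.\tag{5}$$
The function $f_0$ is locally Lipschitz, and a leader trajectory defined on $[0,\infty)$ is fixed. The desired offset of agent $i$ from the leader is $x_{di0}$, with $x_{d00}=0$ and $x_{dij}\triangleq x_{di0}-x_{dj0}$. As in [1], the neighborhood error and the relative control error are
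$$e_i\triangleq\sum_ja_{ij}(x_i-x_j-x_{dij}),\qquad\mu_i\triangleq\sum_ja_{ij}(u_i-u_{ij}),\tag{6}$$
where $g_iu_{ij}=\dot x_j-f_i(x_j+x_{dij})$. Agent $i$ selects $\mu_i$ to minimize the infinite-horizon integral of $e_i^TQ_ie_i+\mu_i^TR_i\mu_i$, where $Q_i$ and $R_i$ are symmetric and positive definite.

**Assumption 1.** There are a stabilizable pair $(A_*,B_*)$, with $B_*$ of full column rank, and constants $M,\sigma>0$ with the following properties. For the leader and the agents, $f_i(x)=A_*x+B_*\alpha_i(x)$. For $i\in\mathcal N$:

- $A_*x_{di0}=0$ and $g_i=B_*b_i$, where $b_i$ is constant and invertible;
- $\alpha_i$ extends holomorphically to $\{|\operatorname{Im}x|<2\sigma\}$, where $|D\alpha_i|\le M$;
- $b_i$, $Q_i$, $R_i$, and their inverses have norm at most $M$.

Assumption 1 allows fully actuated agents, with $A_*=0$ and $B_*=I$, and mechanical agents with constant inertia and position offsets, such as pendula. The constant $M$ need not be small.

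### A. Error dynamics

The position errors $y_i\triangleq x_i-x_0-x_{di0}$ satisfy $y=Ge$. Let $F_i(t,z)\triangleq f_i(z+x_0(t)+x_{di0})$. Under Assumption 1, the signals $u_{ij}$ are well defined, and (5)-(6) give
$$\dot e_i=\varphi_i(t,e)+g_i\mu_i,\qquad\varphi_i\triangleq\sum_ja_{ij}\big(F_i(t,y_i)-F_i(t,y_j)\big).\tag{7}$$
The inputs are recovered uniquely from $g_iu_i=\dot x_0+(G\dot e)_i-f_i(x_i)$, whose right side lies in the range of $B_*$.

Let $A_i(t,e)\triangleq DF_i(t,y_i)$, $w_i\triangleq\varphi_i-A_ie_i$, and $T\triangleq D\varphi-A$. For $\zeta=Gv$,
$$(Tv)_i=\sum_ja_{ij}\big(DF_i(t,y_i)-DF_i(t,y_j)\big)\zeta_j .$$
By Cauchy's estimates, the first three derivatives of $F_i$ are bounded on $\{|\operatorname{Im}z|\le\sigma\}$. If every $y_j$ lies in this set, Taylor expansion at $y_i$ and the splitting $\zeta_j=\zeta_i-(\zeta_i-\zeta_j)$ give
$$|w_i|\lesssim\Gamma_i(y),\qquad|(Tv)_i|\lesssim\big(|e_i|+\Gamma_i(y)\big)|\zeta_i|+\sum_ja_{ij}|y_i-y_j||\zeta_i-\zeta_j|.\tag{8}$$

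### B. Feedback-Nash equilibrium

Let $\mathcal U$ be relatively open in $[0,\infty)\times\mathbb R^{nN}$. Consider policies $\mu_i^*(t,e)$ whose closed-loop trajectories stay in $\mathcal U$ and converge to zero. A deviation of agent $i$ is a locally square integrable signal $\mu_i$, applied while the others keep their policies. It is *admissible* if the resulting trajectory also stays in $\mathcal U$ and converges to zero. The policies form a *feedback-Nash equilibrium on* $\mathcal U$ if no admissible deviation, from any point of $\mathcal U$, lowers the cost of the deviating agent.

With $S_i\triangleq g_iR_i^{-1}g_i^T$, the coupled HJ equations are
$$\partial_tV_i+DV_i[\varphi-Sp]+e_i^TQ_ie_i+p_i^TS_ip_i=0,\qquad p_i=\tfrac12\nabla_{e_i}V_i,\tag{9}$$
and the corresponding policies are $\mu_i^*=-R_i^{-1}g_i^Tp_i$.

## V. One-Hop Planning

The following facts from linear-quadratic control hold uniformly over the agents and over all reference trajectories.

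**Lemma 2.** *There is $\beta\in(0,1]$, depending only on the data, such that the following hold for every $i$ and every $\hat A(t)=A_*+B_*\Theta(t)$ with $\Theta$ real, continuous, and bounded by $M$.*

*(a) The equation $\dot P+\hat A^TP+P\hat A-PS_iP+Q_i=0$ has a solution with $I\lesssim P\lesssim I$. The transition matrix of $H\triangleq\hat A-S_iP$ satisfies*
$$|P(s)^{1/2}\Phi(s,t)z|\le\mathrm e^{-2\beta(s-t)}|P(t)^{1/2}z|,\qquad s\ge t.\tag{10}$$
*For two such matrices $\hat A$ and $\hat A'$, $|P(t)-P'(t)|\lesssim\sup_{s\ge t}|\hat A(s)-\hat A'(s)|$.*

*(b) For bounded continuous $w,w'$ and a given $z(t_1)$, the system*
$$\dot z=\hat Az-S_ip+w,\qquad-\dot p=\hat A^Tp+Q_iz+w'\tag{11}$$
*has a unique bounded solution on $[t_1,\infty)$, and*
$$|z(t)|+|p(t)|\lesssim\mathrm e^{-2\beta(t-t_1)}|z(t_1)|+\int_{t_1}^\infty\mathrm e^{-2\beta|t-s|}\big(|w|+|w'|\big)\,ds.\tag{12}$$

*Proof:* Let $P(t)$ be the optimal cost matrix of the infinite-horizon regulator, which solves the Riccati equation [16]. A feedback that cancels $\Theta$ and stabilizes $(A_*,B_*)$ gives $P\lesssim I$. The inequality $|z(t)|^2\lesssim\int_t^{t+1}(|z|^2+|\dot z|^2)$ gives $I\lesssim P$. Along $\dot z=Hz$, the derivative of $z^TPz$ is at most $-z^TQ_iz$, which proves (10). The difference $\Pi=P'-P$ is bounded and satisfies
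$$\dot\Pi+H'^T\Pi+\Pi H+(\hat A'-\hat A)^TP+P'(\hat A'-\hat A)=0,$$
so (10) gives the last claim in (a).

For (b), the substitution $q=p-Pz$ gives $-\dot q=H^Tq+Pw+w'$ and $\dot z=Hz-S_iq+w$. The only bounded solution of the first equation is $q(t)=\int_t^\infty\Phi(s,t)^T(Pw+w')\,ds$. Integrating the second equation and using (10) yields (12). ∎

Given $e^0\in\mathcal B_\omega$, each agent keeps a planned error $e_i(\cdot)$, initially zero, and the network repeats the following round.

1. The planned states are computed by running the update $x_i\leftarrow e_i+\sum_ja_{ij}(x_j+x_{dij})$ to convergence. It converges because $\mathcal A^k\to0$.
2. Agent $i$ evaluates $A_i$ and $w_i$ along its own planned state and those of its neighbors. It solves (11) with $\hat A=A_i$, $w=w_i$, $w'=0$, and $z(0)=e_i^0$, and takes $z$ as its new planned error.

Each agent uses its own model, its offsets $x_{dij}$, and the plans of its immediate neighbors. Only the neighbors of the leader need the leader trajectory.

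In what follows, $K\ge K_0$. The threshold $K_0$ depends only on the data, and it is increased finitely many times in the proofs.

**Theorem 1.** *Provided Assumption 1 and (2)-(3) hold with $K\ge K_0$, the iteration converges for every $e^0\in\mathcal B_\omega$. After $k$ rounds, its error in the norm $\sup_t\|\cdot\|$ is $\lesssim2^{-k}$. The limit $(\hat e,\hat p)$, called the plan, satisfies*
$$\dot{\hat e}=\varphi(t,\hat e)-S\hat p,\qquad-\dot{\hat p}=A(t,\hat e)^T\hat p+Q\hat e,\tag{13}$$
$$|\hat e_i(t)|+|\hat p_i(t)|\le C_1\omega_i\mathrm e^{-\beta t},\tag{14}$$
*where $C_1$ depends only on the data. Any two solutions of (13)-(14) on $[t_1,\infty)$ satisfy*
$$\sup_{t\ge t_1}\big(\|\hat e-\hat e'\|+\|\hat p-\hat p'\|\big)\lesssim\|\hat e(t_1)-\hat e'(t_1)\|.\tag{15}$$

*Proof:* Consider the closed convex set of continuous paths with $|e_i(t)|\le C_1\omega_i\mathrm e^{-\beta t}$. On this set, $|y_i-y_j|\le C_1d_{ij}\mathrm e^{-\beta t}$, so (2) and (8) give $|w_i|\lesssim\varepsilon C_1^2\omega_i\mathrm e^{-\beta t}$. By (12), the output of a round satisfies
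$$|z_i|+|p_i|\le C_0(1+\varepsilon C_1^2)\,\omega_i\mathrm e^{-\beta t},$$
where $C_0$ depends only on the data. The set is therefore preserved if $C_1=2C_0$ and $\varepsilon C_1^2\le1$.

Let $e,e'$ belong to the set, with outputs $(z,p)$ and $(z',p')$. Since $Dw_i[v]=(Tv)_i-D^2F_i[(Gv)_i,e_i]$, the bound (8) gives
$$|w_i(t,e)-w_i(t,e')|+|A_i(t,e)-A_i(t,e')|\big(|z_i'|+|p_i'|\big)\lesssim m_i(e-e').$$
The difference of the outputs solves (11) with forcing bounded by the left side. Hence, (12) and Lemma 1(d) give, for every $t_1\ge0$,
$$\sup_{t\ge t_1}\big(\|z-z'\|+\|p-p'\|\big)\lesssim\|z(t_1)-z'(t_1)\|+\varepsilon\sup_{t\ge t_1}\|e-e'\|.\tag{16}$$
For large $K$, a round is thus a contraction with factor $1/2$ on a set of diameter $\lesssim1$. Its fixed point solves (13). Applying (16) to two solutions of (13) gives (15). ∎

System (13) is the Pontryagin system of agents that regard the trajectories of their neighbors as fixed. On a graph with cycles, the neighbors react to a deviation, so the plan is generally not the feedback-Nash trajectory. The next section accounts for this reaction exactly.

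## VI. Solution of the Coupled HJ Equations

### A. The differentiated equations

Let $Y$ be the space of families $W=(W_i)_{i\in\mathcal N}$ of linear functionals on $X$, with the norm
$$\|W\|_Y\triangleq\big\|\big(\gamma_i\|W_i\|_{X^*}\big)_i\big\|.$$
For $q\in X$, define $\iota(q)\in Y$ by $\iota(q)_i[v]=q_i\cdot v_i$. The *diagonal part* of $W$ is the vector $q$ for which each $W_i-\iota(q)_i$ vanishes on block $i$, and $W-\iota(q)$ is the *off-diagonal part*. By Lemma 1(b), both $\iota$ and the map to the diagonal part have norm at most one. Composition with an operator $J$ on $X$ satisfies $\|W\circ J\|_Y\le\|W\|_Y\|J\|$.

The unknown is a function $\Omega(t,e)\in Y$, which will equal $(\frac12DV_i)_i$. Let $p$ and $\pi$ be its diagonal and off-diagonal parts. The equation to be solved is
$$\partial_t\Omega+D\Omega[\varphi-Sp]+\iota(Qe+A^Tp)+\iota(p)\circ T+\pi\circ D(\varphi-Sp)=0.\tag{17}$$
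If $\dot e=\varphi-Sp$ and $\dot v=D(\varphi-Sp)[v]$, then (17) and $D\varphi=A+T$ imply
$$\frac d{dt}\Omega_i[v]=-e_i\cdot Q_iv_i-p_i\cdot S_i(Dp[v])_i.\tag{18}$$

Fix a plan. Let $\hat A=A(t,\hat e)$, and let $P$, $H$, and $\Phi$ be the block diagonal matrices from Lemma 2. The norms $\|h\|_t\triangleq\|P(t)^{1/2}h\|$ are uniformly equivalent to (4). Write
$$e=\hat e+h,\qquad\Omega=\iota(\hat p+Ph)+W(t,h),$$
and let $q$ be the diagonal part of $W$. Then $p=\hat p+Ph+q$ and $\pi=W-\iota(q)$. Define
$$E\triangleq A(t,\hat e+h)-\hat A,\qquad\Delta\triangleq\varphi(t,\hat e+h)-\varphi(t,\hat e)-\hat Ah,\qquad Z\triangleq\Delta-Sq.$$
The closed loop is $\dot h=Hh+Z$. By (13) and the Riccati equation, (17) is equivalent to
$$\partial_tW+DW[Hh]+W\circ H+\mathcal R(W)=0,\tag{19}$$
where
$$\mathcal R(W)\triangleq DW[Z]+\pi\circ DZ+\iota(P\Delta+E^Tp)+\iota(p)\circ T.$$
The first two terms of $\mathcal R$ contain derivatives of the unknown. They can be controlled because the remaining terms are small, as the next lemma shows. Let $\rho_0\triangleq\varepsilon/\Psi$.

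**Lemma 3.** *For complex $h$ with $\|h\|_t\le2\rho_0$,*
$$\|E\|+\|T\|\lesssim\varepsilon,\qquad\|\Delta\|+\|E^T\hat p\|\lesssim\varepsilon\|h\|,\qquad\|\iota(\hat p)\circ T\|_Y\lesssim\varepsilon\big(\delta\mathrm e^{-\beta t}+\|h\|\big).$$

*Proof:* Let $\xi=Gh$. Then $|\xi_i|\le\psi_i\|h\|\lesssim\varepsilon$, so (8) applies for large $K$. The bound $|E_i|\lesssim\psi_i\|h\|$, together with (14) and Lemma 1(a), gives the claims on $E$ and $E^T\hat p$.

For $\|v\|\le1$ and $\zeta=Gv$, the bounds (2), (8), and (14) give
$$|(Tv)_i|\lesssim m_i(v)+\psi_i|h_i|+\psi_i\Gamma_i(\xi)+\sum_ja_{ij}|\xi_i-\xi_j||\zeta_i-\zeta_j|.\tag{20}$$
By Lemma 1(c)-(d) and the Cauchy-Schwarz inequality, the four terms have norms $\lesssim\varepsilon$, $\Psi\|h\|$, $\Psi^2\|h\|^2$, and $\Psi\|h\|$, respectively. Hence, $\|T\|\lesssim\varepsilon$. The bound on $\Delta$ follows from $\Delta(t,0)=0$ and $D\Delta=E+T$.

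Finally, multiply (20) by $\gamma_i$. Lemma 1(b), Lemma 1(d), and the edge bound $|\xi_i-\xi_j|\le4\psi_i\|h\|$ give $\gamma_i|(Tv)_i|\lesssim\delta+\psi_i\|h\|$. Multiplying by $|\hat p_i|$ and using (14) and Lemma 1(a) proves the last claim. ∎

### B. Solution around one plan

**Lemma 4.** *Equation (19) has a solution on $\{t\ge0,\ \|h\|_t<\rho_0\}$ that is continuously differentiable, holomorphic in $h$, and real for real $h$. It satisfies*
$$\|W\|_Y+\|Z\|\lesssim\varepsilon\big(\delta\mathrm e^{-\beta t}+\|h\|\big),\qquad\|DW\|+\|DZ\|\lesssim\varepsilon.\tag{21}$$

*Proof:* Fix $t_1\ge0$ and $\rho\in[\delta\mathrm e^{-\beta t_1},\rho_0]$. For a series $f=\sum_{k\ge0}f_k$ of homogeneous polynomials in $h$, with coefficients continuous in $t$, let
$$\langle f\rangle_s\triangleq\sum_{k\ge0}(k+1)^s\rho^k\sup_{t\ge t_1,\ \|h\|_t\le1}\|f_k(t,h)\|,\qquad s\in\{0,1\}.$$
These norms define Banach spaces with the following four properties.

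- The norm $\langle\cdot\rangle_0$ is submultiplicative under bilinear maps of norm at most one.
- By Cauchy's estimates, $\langle f\rangle_1\le4\sup\{\|f\|:t\ge t_1,\ \|h\|_t\le2\rho\}$.
- Cauchy's estimate on a circle of radius $1/k$ bounds $Df_k$ on the unit ball by $\mathrm ek\sup\|f_k\|$. Hence, $\langle Df\rangle_0\lesssim\langle f\rangle_1/\rho$.
- The operator
$$(\mathcal Kf)(t,h)\triangleq\int_t^\infty f\big(s,\Phi(s,t)h\big)\circ\Phi(s,t)\,ds$$
satisfies $\langle\mathcal Kf\rangle_1\lesssim\langle f\rangle_0$. Indeed, (10) gives $\|\Phi(s,t)h\|_s\le\mathrm e^{-2\beta(s-t)}\|h\|_t$, so the integrand of degree $k$ decays like $\mathrm e^{-2\beta(k+1)(s-t)}$, with a constant independent of $k$.

Integration along the flow of $H$ shows that, for $\langle W\rangle_1<\infty$, equation (19) is equivalent to $W=\mathcal K\mathcal R(W)$.

Lemma 3 and the second property give
$$\langle E\rangle_0+\langle T\rangle_0\lesssim\varepsilon,\qquad\langle\Delta\rangle_1+\langle E^T\hat p\rangle_0+\langle\iota(\hat p)\circ T\rangle_0\lesssim\varepsilon\rho.$$
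On the ball $\langle W\rangle_1\le\sqrt\varepsilon\,\rho$, it follows that $\langle Z\rangle_1+\langle\pi\rangle_1\lesssim\sqrt\varepsilon\,\rho$ and $\langle p-\hat p\rangle_0\lesssim\rho$. Therefore, for $W$ and $W'$ in the ball,
$$\langle\mathcal R(W)\rangle_0\lesssim\varepsilon\rho,\qquad\langle\mathcal R(W)-\mathcal R(W')\rangle_0\lesssim\sqrt\varepsilon\,\langle W-W'\rangle_1 .$$
For large $K$, the map $\mathcal K\mathcal R$ is a contraction of the ball. It has a unique fixed point there, and $\langle W\rangle_1\lesssim\varepsilon\rho$. The series for $\partial_tW$ converges uniformly by (19).

The iterates starting from $W=0$ have real coefficients and do not depend on $t_1$ or $\rho$. Hence, one series $W$ satisfies $\langle W\rangle_1\lesssim\varepsilon\rho$ for every allowed choice of these parameters. Taking $t_1=t$ and $\rho=\max\{\delta\mathrm e^{-\beta t},\|h\|_t\}$ proves (21). ∎

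### C. Compatibility of the solutions

Let $\rho_*\triangleq\varepsilon\rho_0$, so that (3) reads $\delta\le\varepsilon\rho_*$. The *tube* of a plan is the set of real $(t,e)$ with $t\ge0$ and $\|e-\hat e(t)\|_t<\rho_*$.

**Lemma 5.** *The solutions $\Omega$ and $\Omega'$ associated with two plans agree on the intersection of their tubes.*

*Proof:* Suppose that the tubes meet at time $t_1$. For $t\ge t_1$, (15) gives $\|\hat e-\hat e'\|+\|\hat p-\hat p'\|\lesssim\rho_*$. Lemma 2(a) then gives $|P_i-P_i'|\lesssim\Psi\rho_*=\varepsilon^2$.

By the equivalence of the norms, there is $c\in(0,1)$, depending only on the data, such that
$$\tilde W(t,h)\triangleq\Omega'(t,\hat e+h)-\iota(\hat p+Ph)$$
is holomorphic for $t\ge t_1$ and $\|h\|_t\le2c\rho_0$. The preceding bounds and (21) give $\|\tilde W\|_Y\lesssim\varepsilon\rho_0$ there. For large $K$, the function $\tilde W$ therefore lies in the ball from the proof of Lemma 4, with $\rho=c\rho_0\ge\rho_*$. It solves (19), because (17) does not involve the plan. Uniqueness in that ball gives $\tilde W=W$. ∎

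The same argument applies to a plan shifted in time whenever $x_0(t)=x_0(t')$. Thus, $\Omega$ depends on time only through the state of the leader, in agreement with the stationary formulation in [1].

## VII. Equilibrium and Stability Analysis

Let $\mathcal U$ be the union of the tubes of all plans starting in $\mathcal B_\omega$. It is relatively open and contains $\{0\}\times\mathcal B_\omega$. By Lemma 5, $\Omega$ and $\mu_i^*\triangleq-R_i^{-1}g_i^Tp_i$ are well defined on $\mathcal U$.

**Theorem 2.** *Let Assumption 1 hold. There is $K_0$, depending only on $(A_*,B_*,M,\sigma)$, such that the following holds for every digraph with a spanning tree rooted at the leader, every $K\ge K_0$, and every $\omega$ satisfying (2)-(3). The policies $\mu^*$ form a feedback-Nash equilibrium on $\mathcal U$, with these properties.*

*(a) The value functions are continuously differentiable, are analytic in $e$, and solve (9). They satisfy $\nabla_{e_j}V_i=0$ for $j\notin\mathcal S_i$. Every closed-loop trajectory converges to zero exponentially.*

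*(b) From $(0,e^0)$ with $e^0\in\mathcal B_\omega$, no deviation is profitable, whether or not it is admissible and however the policies are extended outside $\mathcal U$.*

*(c) From such a state, the equilibrium states and inputs differ from those of the plan by*
$$\max_i\big(|x_i^*(t)-\hat x_i(t)|+|u_i^*(t)-\hat u_i(t)|\big)\lesssim\delta\,\mathrm e^{K\ell}\,\mathrm e^{-\beta t}.\tag{22}$$
*If the graph is acyclic, they coincide.*

*Proof:* *Stability.* In a tube, $\dot h=Hh+Z$. For large $K$, (10) and (21) bound the upper Dini derivative of $\|h\|_t$ by $-\frac32\beta\|h\|_t+\frac12\beta\delta\mathrm e^{-\beta t}$. Hence,
$$\|h(t)\|_t\le\max\{\|h(s)\|_s,\ \delta\mathrm e^{-\beta s}\}\,\mathrm e^{-\beta(t-s)},\qquad t\ge s.\tag{23}$$
Since $\delta<\rho_*$, each tube is forward invariant, and $e\to0$ exponentially. Since $\|DZ\|\lesssim\varepsilon$, the solutions of the variational equation also decay exponentially.

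*Value functions.* Let $V_i(t,e)$ be the closed-loop cost of agent $i$. Lemma 1(b), the inequality $\gamma_i\omega_i\le\delta$, and (14), (21), and (23) give
$$V_i(t,e)\lesssim\gamma_i^{-2}\big(\delta\mathrm e^{-\beta t}+\|h\|\big)^2.\tag{24}$$
The exponential bounds permit differentiation under the integral. The right side of (18) is $-\frac12$ times the variation of the running cost, so integrating (18) to infinity gives $DV_i=2\Omega_i$. In particular, $V_i$ is analytic in $e$ and $\nabla_{e_i}V_i=2p_i$. Since $V_i$ decreases along the closed loop at the rate of the running cost, $\partial_tV_i$ exists, is continuous, and satisfies (9).

*Admissible deviations.* By (9), along a deviation of agent $i$,
$$\frac d{dt}V_i+e_i^TQ_ie_i+\mu_i^TR_i\mu_i=(\mu_i-\mu_i^*)^TR_i(\mu_i-\mu_i^*)\ge0 .$$
An admissible trajectory eventually lies in the tube of the zero plan, so $V_i\to0$ by (24). Integration proves the equilibrium property.

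*Arbitrary deviations.* Start from $e^0\in\mathcal B_\omega$, so that $h(0)=0$. Suppose that the cost accumulated before the first exit from the tube is at most $V_i(0,e^0)$, since otherwise the deviation is unprofitable. By (24), the $L^2$ norm of $\gamma_i(|e_i|+|\mu_i|)$ up to that time is $\lesssim\delta$.

The deviation adds $g_i(\mu_i-\mu_i^*)$ to block $i$ of $\dot h$. Since $p_i=P_ie_i+(\hat p_i-P_i\hat e_i)+q_i$,
$$\gamma_i|\mu_i^*|\lesssim\gamma_i|e_i|+\delta\mathrm e^{-\beta t}+\varepsilon\|h\|.$$
The Dini derivative of $\|h\|_t$ is thus at most $-\beta\|h\|_t$ plus a function of $L^2$ norm $\lesssim\delta$. It follows that $\|h\|_t\lesssim\delta\le\varepsilon\rho_*$. For large $K$, there is no exit, and $h\to0$. The deviation is therefore admissible, which proves (b).

*Comparison with the plan.* If $h(0)=0$, then (21) and (23) give $\|h\|+\|\dot h\|\lesssim\delta\mathrm e^{-\beta t}$. Since $x^*-\hat x=Gh$ and
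$$g_i(u_i^*-\hat u_i)=(G\dot h)_i-f_i(x_i^*)+f_i(\hat x_i),$$
the bound (22) follows from (4).

*Graph structure.* The sets $\mathcal S_i$ are nested. Hence, $\mathcal K\mathcal R$ preserves the property that $W_i(t,h)[v]$ involves only the blocks of $h$ and $v$ in $\mathcal S_i$, which completes (a). If the graph is acyclic, then $i\notin\mathcal S_j$ for $j\in\mathcal S_i\setminus\{i\}$, so the diagonal parts of $\iota(p)\circ T$ and $\pi\circ DZ$ vanish. At $h=0$, the diagonal part of $\mathcal R(W)$ is then $-Dq[Sq]$. Every iterate therefore has $q(t,0)=0$, and $h\equiv0$ is a closed-loop trajectory. ∎

## VIII. Examples

Throughout this section, $K=K_0$.

### A. Trees, strings, and grids

Let $\nu$ be the depth of the graph, i.e., the largest distance from the leader to an agent. Let $\Lambda$ be an upper bound for every $G_{ii}$ and for $\sum_k|G_{ik}-G_{jk}|$ on every edge.

**Corollary 1.** *Let Assumption 1 hold, and let $L>0$ satisfy $\nu\ge\max\{2KL\Lambda,\ K^3L\mathrm e^{KL}\}$. Then Theorem 2 applies with $\omega_i=L/(\Lambda\nu)$, and the error in (22) is $\lesssim L\mathrm e^{KL}/\nu$. The box contains position errors of size at least $L/\Lambda$.*

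*Proof:* By (1), $\delta\le L/\nu$, and summation along a shortest path gives $\ell\le L$. Conditions (2)-(3) follow. If all $e_i$ equal one vector of length $\omega_i$, then $|y_i|$ is $\omega_i$ times the mean duration of the walk from $i$. For the deepest agent, this duration is at least $\nu$. ∎

On a *directed tree*, $\Lambda=1$.

On a *bidirectional string*, agent $i<N$ gives weight $a\ge\frac12$ to node $i-1$ and weight $1-a$ to node $i+1$, and agent $N$ follows agent $N-1$. The increments $s_i=y_i-y_{i-1}$ satisfy $as_i=e_i+(1-a)s_{i+1}$ and $s_N=e_N$. Backward induction, applied to $|e_i|\le1$ and to the indicator of one agent, gives $\Lambda=1/(2a-1)$ for $a>\frac12$ and $\Lambda=2N$ for $a=\frac12$.

For $\frac12<a<1$, the string is strongly connected and $\Lambda$ is bounded. Hence, every $L$ is allowed once $N$ is large. Even $L=(\log N)/(2K)$ is allowed, and the error in (22) still tends to zero.

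On the *grid* $\{1,\dots,k\}^d$, each lattice neighbor has weight $1/(2d)$, and missing neighbors are replaced by the leader. Here one can take $\Lambda=d(k+1)$. The bound on $G_{ii}$ follows by counting the returns of one coordinate.

The edge bound follows from a standard reflection argument. Let $y$ be scalar with $|\mathcal Ly|\le1$, and extend it to $\mathbb Z^d$ by odd reflections. Subtract its mirror image in the hyperplane that bisects the given edge, and let $s$ be the signed distance from that hyperplane. The difference $z$ is periodic, is odd about $s=0$ and $s=k+1$, and satisfies $|\mathcal Lz|\le2$. The barrier $2d\big(s(k+1-s)+\frac14\big)$ has Laplacian $2$ and takes opposite values on the two layers adjacent to each of these hyperplanes. By the maximum principle, it dominates $|z|$ for $0<s<k+1$. Its value at $s=\frac12$ is $d(k+1)$.

For grids and for the symmetric string (with $d=1$), $\Lambda\le4d\nu$. Furthermore, the mean duration of the walk from the deepest agent equals its mean squared displacement, which is at least $\nu^2$. Hence, $L=1/(8dK)$ is allowed on all large networks, and the box contains position errors of the fixed size $L/(4d)$.

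### B. An explicit large-network limit

**Theorem 3.** *Consider identical scalar agents $\dot x_i=f(x_i)+u_i$ that satisfy Assumption 1, with $Q_i=R_i=1$, zero offsets, and the leader at rest at the origin. The problem*
$$(\chi\chi')'=\chi f''+(f')^2+1,\qquad\chi(0)=0,\quad\chi'(0)<0\tag{25}$$
*has a unique analytic solution on $\mathbb R$. Fix $L$ and $\Lambda$. As $\nu\to\infty$, the equilibrium trajectories starting in the box of Corollary 1 satisfy*
$$u_i^*=\chi(x_i)-f(x_i)+O(1/\nu),$$
*uniformly in the agent, the time, the initial state, and the graph.*

*Proof:* Equation (25) gives $\chi'(0)=-\lambda$, where $\lambda=\sqrt{1+f'(0)^2}$. It determines the remaining Taylor coefficients recursively, which proves uniqueness. For existence, consider
$$\dot x=z,\qquad\dot z=(f'(x)-P)z,\qquad\dot P=P^2-2f'(x)P-1 .$$
The equilibrium $(0,0,f'(0)+\lambda)$ has eigenvalues $0$, $-\lambda$, and $2\lambda$. Its stable manifold is an analytic curve, which is locally a graph over $x$. Since $f'$ is bounded, $P$ stays in a compact subset of $(0,\infty)$ in backward time. Furthermore,
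$$\frac d{dt}(Pz^2)=-(1+P^2)z^2\le-2Pz^2 .$$
Thus, $z$ keeps its sign and grows in backward time, and the curve is a graph $z=\chi(x)$, $P=P(x)$ over all of $\mathbb R$. It satisfies $P=f'-\chi'$ and
$$(P\chi)'+f'P+1=0,\tag{26}$$
which is (25). The variational equation of $\dot x=\chi(x)$ is the equation for $z$, so this flow contracts distances by a factor $O(\mathrm e^{-t})$.

Let $\dot{\tilde x}_i=\chi(\tilde x_i)$ with $\tilde x_i(0)=x_i(0)$. Then $|\tilde x_i|\le L$ and $\Gamma_i(\tilde x)=O(\nu^{-2}\mathrm e^{-2t})$. Set $\tilde e=\mathcal L\tilde x$ and $\tilde p=\mathcal L\big((f-\chi)(\tilde x)\big)$. The first equation in (13) holds exactly. By Taylor expansion and (26),
$$\dot{\tilde p}_i+f'(\tilde x_i)\tilde p_i+\tilde e_i=\big((P\chi)'+f'P+1\big)(\tilde x_i)\,\tilde e_i+O(\Gamma_i(\tilde x))=O(\nu^{-2}\mathrm e^{-2t}).$$
By (8) and (12), the pair $(\tilde e,\tilde p)$ satisfies (14) for large $\nu$. The residual is $O(\omega_i/\nu)$, so its norm is $O(1/\nu)$. Including it as the forcing $w'$ in the derivation of (16) gives $\|\tilde e-\hat e\|+\|\tilde p-\hat p\|=O(1/\nu)$.

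By (8) and Lemma 1(d), $\|D\varphi\|\lesssim1$ between the two paths, so the same bound holds for $\|\dot{\tilde e}-\dot{\hat e}\|$. Applying $G$ and (22) gives $x_i^*=\tilde x_i+O(1/\nu)$ and $\dot x_i^*=\chi(\tilde x_i)+O(1/\nu)$, which proves the claim. ∎

The limiting law is the same for all topologies with bounded $\Lambda$, and it uses only the agent's own state. It generally differs from the optimal regulator of an isolated agent. For example, if $f'(0)=0$, then $\chi''(0)=f''(0)/3$, whereas the closed-loop field of that regulator has no quadratic term.

### C. No fixed sensing radius suffices for heterogeneous agents

Consider a directed path of scalar agents with $g_i=R_i=1$, zero offsets, and the leader at rest at the origin. For integers $k,\kappa\ge1$ and a small $b>0$, the path consists, in order, of:

- three groups of $k$ integrators, with $Q_i=1,4,9$ and initial errors $1/k,-2/k,1/k$, respectively;
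- $\kappa$ integrators with $Q_i=1$ and zero error;
- $k$ agents with $f_i(x)=-\cos x$, $Q_i=1$, and initial error $b/k$.

On these three parts, take $\omega_i=2/k$, $\min\{1/k,1/\kappa\}$, and $b/k$. Then $\ell\le8$ and $\delta\le2/k$. For large $k$, Theorem 2 applies, and the plan is exact.

The agents in the middle part follow $\bar x(t)=\mathrm e^{-t}(1-\mathrm e^{-t})^2$, which vanishes at $t=0$. Hence, within $\kappa$ hops of the last part, the initial states are the same as if the first part had no errors.

By Lemma 2, the sum of $\mu_i^*(0)$ over the last part is $-b\bar P(0)+O(b^2)$, where $\bar P$ is the Riccati solution for $\hat A=\sin\bar x$. If the first part has no errors, the sum is $-b+O(b^2)$. The Riccati equation gives
$$\bar P(0)-1=\int_0^\infty2\bar P(t)\sin\bar x(t)\,\exp\Big(-\int_0^t(\bar P+1)\,ds\Big)\,dt>0 .$$
For a fixed small $b$, the two sums differ by a constant independent of $k$ and $\kappa$. Policies that compute $\mu_i$ from the current states within $\kappa$ hops give equal sums. Each sum is the difference of two inputs plus a term that is the same in both cases. Such policies therefore miss some equilibrium input by a fixed amount, however large $\kappa$ is.

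## IX. Concluding Remarks

For the agents in Assumption 1, the coupled HJ equations of the formation game in [1] are solved exactly on domains described by the Green's function of the graph. On deep trees and forward-biased strings, these domains contain arbitrarily large position errors. On these networks and on symmetric strings and grids, one-hop planning reproduces the equilibrium inputs with an error that vanishes as the depth grows.

The analysis requires known analytic models, constant input matrices, and neighborhood errors that satisfy (2)-(3). Uniqueness among all feedback-Nash equilibria is not claimed. The messages are trajectories, and although the contraction rate of the planning rounds is independent of the graph, the averaging within each round slows down as the graph grows. State-dependent input matrices and online identification of the drift are not covered.
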